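# ASYMPTOTIC REGULARITY OF NONSPREADING MAPPINGS: MEAN THEOREMS AND COUNTEREXAMPLES IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonspreading mappings are obtained by deleting two terms from an inequality for resolvents of maximal monotone operators. We ask whether the steps of their bounded orbits still tend to zero, as they do in Hilbert spaces. We first prove that in a smooth superreflexive space the steps, measured by the function $\phi$, tend to zero in the mean. In a smooth UMD space the mean of $N$ steps is $O(1/\log N)$. Next, we deduce a fixed point theorem for weakly closed, not necessarily convex, subsets of uniformly convex and uniformly smooth spaces. Finally, for $1<p<\infty$ with $p\ne2$, we construct a nonspreading mapping of the unit ball of $\ell^p$ into itself which is not asymptotically regular, and we show that the order $1/\log N$ is optimal in $\ell^p$.

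2020 *Mathematics Subject Classification*: 47H09, 47H10, 47H05, 46B20.

*Key words and phrases*: Nonspreading mapping, Generalized nonexpansive type mapping, Asymptotic regularity, Fixed point, Hilbert transform.

## 1. Introduction

Let $E$ be a smooth real Banach space with duality mapping $J$, and put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2,\qquad x,y\in E.$$
If $E$ is also strictly convex and reflexive, the resolvent $T=(J+\lambda A)^{-1}J$ of a maximal monotone operator $A$ satisfies
$$\phi(Tx,Ty)+\phi(Ty,Tx)\le\phi(Tx,y)+\phi(Ty,x)-\phi(Tx,x)-\phi(Ty,y).\tag{1.1}$$
Let $C\subset E$. A mapping $T:C\to E$ is called *nonspreading* [9] if
$$\phi(Tx,Ty)+\phi(Ty,Tx)\le\phi(Tx,y)+\phi(Ty,x),\qquad\forall x,y\in C.\tag{1.2}$$
It is of *generalized nonexpansive type* if the same holds with $\phi(x,Ty)+\phi(y,Tx)$ on the right. Takahashi and Yao [14] derive four classes of mappings from four resolvents by one procedure, namely by deleting the negative terms from inequalities such as (1.1). These are two of their classes, and the nonexpansive mappings are a third.

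A mapping $T:C\to C$ is *asymptotically regular* if $\|T^{n}x-T^{n-1}x\|\to0$ for all $x\in C$. For resolvents, this property comes from the deleted terms: if (1.1) holds and $T$ has a fixed point, then $\sum_n\phi(T^nx,T^{n-1}x)<\infty$; see [8]. For nonexpansive mappings it is lost completely, as $T=-I$ shows. This suggests the following question.

*How much asymptotic regularity survives the passage from* (1.1) *to* (1.2)*?*

In a Hilbert space, a nonspreading mapping with a bounded orbit is asymptotically regular. This follows from the work of Suzuki [12], who treats in Banach spaces a variant of (1.2) with $\phi(x,y)$ replaced by an increasing function of $\|x-y\|$. He also obtains fixed point theorems without convexity for that variant. See Kohsaka [7] for Hadamard spaces. These results concern symmetric distances, and $\phi$ is symmetric only in Hilbert spaces. For (1.2) itself, the fixed point theorem of Kohsaka and Takahashi [9] requires a convex domain. In the convergence theorems of [14] for the dual class, the residuals are driven to zero by hybrid projections. We have not found the question treated in the literature for non-Hilbert spaces.

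In this paper, we first show that $\phi(T^nx,T^{n-1}x)$ tends to zero in the mean along every bounded orbit in a smooth superreflexive space. In a smooth UMD space, such as $L^p$ with $1<p<\infty$, the Hilbert transform gives the rate $1/\log N$. Next, in uniformly convex and uniformly smooth spaces, we replace the closed convex domain in the theorem of [9] by any weakly closed domain. Further, we show that in $\ell^p$ and $L^p[0,1]$, where $1<p<\infty$ and $p\neq2$, the logarithmic rate is optimal and convergence in the mean cannot be improved to convergence. More precisely, let $X\neq\{0\}$ be smooth, strictly convex and reflexive. Then all nonspreading self-mappings of the unit ball of $\ell^p(X)$ are asymptotically regular if and only if $\ell^p(X)$ is a Hilbert space. As in [9, 14], mappings are not required to be continuous.

## 2. Preliminaries

All spaces are real, and $F(T)$ denotes the set of fixed points of $T$. If $E$ is smooth, strictly convex and reflexive, then $J$ is a bijection and $J^{-1}$ is the duality mapping of $E^*$. The function $\phi_*$ of $E^*$ then satisfies $\phi_*(Jy,Jx)=\phi(x,y)$. If $E$ is uniformly smooth, $J$ is uniformly continuous on bounded sets; see [13]. For unit vectors $x,y$, we have $\phi(x,y)=2\langle y-x,Jy\rangle=2\langle x,Jx-Jy\rangle$, and hence
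$$\phi(x,y)\le2\min\{\|x-y\|,\|Jx-Jy\|\}.\tag{2.1}$$

A Banach space is superreflexive if and only if it has an equivalent uniformly convex norm [4], and then its dual is also superreflexive. If $E$ is a UMD space, then the discrete Hilbert transform
$$(z_n)_{n\in\mathbb Z}\mapsto\Big(\sum_{m\ne n}\frac{z_m}{n-m}\Big)_{n\in\mathbb Z}$$
is bounded on $\ell^2(\mathbb Z;E)$; see [2]. This is the only property of UMD spaces that we use. We denote the norm of this operator by $\eta(E)$. By duality, $\eta(E^*)=\eta(E)$.

By a theorem of Lorentz [10], all Banach limits of a bounded real sequence $\{d_n\}$ vanish if and only if $\frac1N\sum_{n=i+1}^{i+N}d_n\to0$ uniformly in $i$. We also need the following results.

**Theorem 2.1.** (Kamimura and Takahashi [6]). *Let $E$ be smooth and uniformly convex, and let $\{x_n\}$ and $\{y_n\}$ be bounded sequences with $\phi(x_n,y_n)\to0$. Then $\|x_n-y_n\|\to0$.*

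**Theorem 2.2.** (Xu [15]). *Let $|\cdot|$ be a uniformly convex norm and let $B$ be a bounded set. Then there is a continuous, strictly increasing and convex function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$ such that*
$$\Big|\frac{x+y}2\Big|^2\le\frac{|x|^2+|y|^2}2-\psi(|x-y|),\qquad\forall x,y\in B.$$

**Theorem 2.3.** (Takahashi and Yao [14]). *Let $E$ be smooth, strictly convex and reflexive, let $T:C\to C$, and define $T^*=JTJ^{-1}$ on $JC$. If $T$ is nonspreading, then $T^*$ is of generalized nonexpansive type. If $T$ is of generalized nonexpansive type, then $T^*$ is nonspreading.*

In dimension at least three, Birkhoff orthogonality is symmetric only in inner product spaces. For smooth spaces this reads as follows.

**Theorem 2.4.** (James [5]). *Let $X$ be a smooth Banach space with $\dim X\ge3$ which is not a Hilbert space. Then there are unit vectors $e,f\in X$ such that*
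$$\langle e,Jf\rangle=0\quad\text{and}\quad\kappa:=\langle f,Je\rangle>0.\tag{2.2}$$

## 3. Asymptotic Regularity in the Mean

Kohsaka and Takahashi [9] sum (1.2) along an orbit in one variable. We sum it in both variables and keep the slack on the diagonal.

**Lemma 3.1.** *Let $E$ be smooth, let $C\subset E$ and let $T:C\to C$ be nonspreading. For $x\in C$, put $x_n=T^nx$ and $d_n=\phi(x_n,x_{n-1})$. Then, for $0\le i<j$,*
$$\sum_{n=i+1}^jd_n\le(j-i)(\|x_i\|^2-\|x_j\|^2)+2\sum_{m=i+1}^j\langle x_m,Jx_j-Jx_i\rangle.\tag{3.1}$$

*Proof.* For $m,n\ge1$, put
$$\Gamma(m,n)=\phi(x_m,x_{n-1})-\phi(x_m,x_n)+\phi(x_n,x_{m-1})-\phi(x_n,x_m).$$
Then $\Gamma(m,n)\ge0$ by (1.2), and $\Gamma(n,n)=2d_n$. So, we have
$$2\sum_{n=i+1}^jd_n\le\sum_{m,n=i+1}^j\Gamma(m,n)=2\sum_{m=i+1}^j\big(\phi(x_m,x_i)-\phi(x_m,x_j)\big).$$
Expanding $\phi$ gives (3.1). ∎

**Theorem 3.2.** *Let $E$ be a smooth superreflexive Banach space, let $C\subset E$ and let $T:C\to C$ be nonspreading. If $\{T^nx\}$ is bounded, then*
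$$\lim_{N\to\infty}\ \sup_{i\ge0}\ \frac1N\sum_{n=i+1}^{i+N}\phi(T^nx,T^{n-1}x)=0.$$

*Proof.* We use the notation of Lemma 3.1. Put $r=\sup_n\|x_n\|$ and $A_k(i)=\frac1k\sum_{m=i+1}^{i+k}x_m$. Let $\mu$ be a Banach limit. Take $j=i+k$ in (3.1), divide by $k$ and apply $\mu$ in the variable $i$. By shift invariance,
$$\mu_n(d_n)\le2\mu_i\langle A_k(i)-A_k(i+k),Jx_{i+k}\rangle\le2r\,\mu_i\|A_k(i)-A_k(i+k)\|.\tag{3.2}$$
We now apply uniform convexity to averages, in the spirit of Birkhoff [3]. Let $|\cdot|$ be an equivalent uniformly convex norm and put $a_k=\mu_i|A_k(i)|^2$. Since $A_{2k}(i)=\frac12(A_k(i)+A_k(i+k))$, Theorem 2.2 and Jensen's inequality give
$$\psi\big(\mu_i|A_k(i)-A_k(i+k)|\big)\le a_k-a_{2k}.$$
Thus $a_1,a_2,a_4,\dots$ is nonincreasing, and the right side of (3.2) tends to zero along the powers of two. Hence $\mu_n(d_n)=0$. Lorentz's theorem completes the proof. ∎

**Theorem 3.3.** *Let $E$ be a smooth UMD space, let $C\subset E$ and let $T:C\to C$ be nonspreading. If $N\ge2$ and $\|T^nx\|\le r$ for $0\le n\le N$, then*
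$$\frac1N\sum_{n=1}^N\phi(T^nx,T^{n-1}x)\le\frac{(44+16\eta(E))\,r^2}{\log N}.$$

*Proof.* Put $\omega(k)=1/(k(k+1))$. We multiply (3.1) by $\omega(j-i)$ and sum over $0\le i<j\le N$. The first terms on the right contribute
$$\sum_{k=1}^N\frac1{k+1}\sum_{i=0}^{N-k}(\|x_i\|^2-\|x_{i+k}\|^2)\le\sum_{k=1}^N\frac{kr^2}{k+1}\le Nr^2.$$
The second terms contribute $2\sum_{m=1}^N\sum_{n=0}^Nc_{mn}\langle x_m,Jx_n\rangle$, where
$$c_{mn}=\frac1{n-m+1}-\frac1{n+1}\quad(m\le n),\qquad c_{mn}=\frac1{n-m}+\frac1{N-n+1}\quad(m>n).$$
Put $c'_{mn}=1/(n-m)$ for $m\ne n$ and $c'_{nn}=0$. Then $\sum_{m,n}|c_{mn}-c'_{mn}|\le2N+N+N$. By the Cauchy–Schwarz inequality,
$$\sum_{m,n}c'_{mn}\langle x_m,Jx_n\rangle\le\eta(E)\sqrt{N(N+1)}\,r^2\le2\eta(E)Nr^2.$$
So, the whole right side is at most $(9+4\eta(E))Nr^2$.

Let $l=\min\{n,N+1-n\}$. For each $k\le l$, there are $k$ pairs $(i,j)$ with $0\le i<n\le j\le N$ and $j-i=k$. Hence the coefficient of $d_n$ on the left is at least $\sum_{k=1}^l\frac1{k+1}\ge\frac12\log l$. This is at least $\frac14\log N$ except for at most $2\sqrt N$ indices $n$. Since $d_n\le4r^2$, we get
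$$\frac1N\sum_{n=1}^Nd_n\le\frac{4(9+4\eta(E))r^2}{\log N}+\frac{8r^2}{\sqrt N}.$$
The result follows from $\log N\le\sqrt N$. ∎

**Theorem 3.4.** *Assume in addition that $E$ is strictly convex. Then Theorems 3.2 and 3.3 hold for generalized nonexpansive type mappings, with $\phi(T^{n-1}x,T^nx)$ in place of $\phi(T^nx,T^{n-1}x)$.*

*Proof.* Apply those theorems to the nonspreading mapping $T^*$ in $E^*$, and use $\phi_*(JT^nx,JT^{n-1}x)=\phi(T^{n-1}x,T^nx)$. ∎

## 4. Fixed Point Theorems without Convexity

Theorem 3.2 provides approximate fixed points on the orbit itself. So, the averages of the orbit need not belong to the domain.

**Theorem 4.1.** *Let $E$ be a uniformly convex and uniformly smooth Banach space, let $C\subset E$ and let $T:C\to C$ be nonspreading. Suppose that $\{T^nx\}$ is bounded for some $x\in C$. Then the following hold:*

(1) *If $C$ is weakly closed, then $F(T)\ne\emptyset$;*

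(2) *if $C$ is closed and $\{T^nx\}$ is relatively compact, then $\{T^nx\}$ converges strongly to a fixed point of $T$.*

*Both statements hold for generalized nonexpansive type mappings, provided that in* (1) *$JC$ is assumed to be weakly closed instead of $C$.*

*Proof.* Put $x_n=T^nx$. By Theorems 3.2 and 2.1, there is a subsequence such that $\|x_{n_i}-x_{n_i-1}\|\to0$. We may assume that $x_{n_i}$ converges weakly to some $z$, and strongly in case (2). In both cases $z\in C$. From (1.2), we have
$$\phi(x_{n_i},Tz)-\phi(x_{n_i},z)\le\phi(Tz,x_{n_i-1})-\phi(Tz,x_{n_i}).$$
The right side tends to zero because $J$ is uniformly continuous on bounded sets. The left side equals $\|Tz\|^2-\|z\|^2-2\langle x_{n_i},JTz-Jz\rangle$, which tends to $\phi(z,Tz)$. Hence $Tz=z$.

Now (1.2) shows that $\{\phi(z,x_n)\}$ is nonincreasing. In case (2) it tends to zero along $\{n_i\}$, so $x_n\to z$ by Theorem 2.1. The last assertion follows from Theorem 2.3, since $J$ is a homeomorphism. ∎

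## 5. Construction of Orbits

Throughout this section, $E$ is a smooth, strictly convex and reflexive Banach space which contains $\ell^p(X)$ isometrically. Here $1<p<\infty$, and $X$ contains unit vectors $e,f$ satisfying (2.2). We construct an orbit $\{y_n\}$ by prescribing all the numbers $\langle y_m,Jy_n\rangle$.

For a real function $F[a,b]$ of integer intervals, put
$$\square F[a,b]=F[a,b]-F[a-1,b]-F[a,b+1]+F[a-1,b+1].$$
We say that $F$ *vanishes at infinity* if, for each fixed $n$, $F[a,b]\to0$ as $b-a\to\infty$ with $a\le n\le b$. In this case, telescoping gives
$$F[n,m]=\sum_{a\le n,\ b\ge m}\square F[a,b]\tag{5.1}$$
whenever the terms are nonnegative or absolutely summable.

**Lemma 5.1.** *Let $U[a,b]$ $(a\le b)$ and $V[a,b]$ $(a<b)$ vanish at infinity. Suppose that $U[n,n]=1$ for all $n$ and that*
$$\sum_{j\ge1}\big(|\square V[a,b+j]|+|\square V[a-j,b]|\big)\le\kappa\,\square U[a,b],\qquad\forall a\le b.\tag{5.2}$$
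*Then there are unit vectors $y_n\in E$ $(n\in\mathbb Z)$ such that, for $n<m$,*
$$\langle y_n,Jy_m\rangle=U[n,m],\qquad\langle y_m,Jy_n\rangle=U[n,m]+(m-n)V[n,m].$$

*Proof.* We define countably many functions $\zeta_i:\mathbb Z\to\{0,e,f,-f\}$ with weights $\lambda_i\ge0$. They are of two kinds.

For each triple $a<c\le b$, take the function equal to $e$ on $[a,c-1]$, to $\pm f$ on $[c,b]$, and to $0$ elsewhere. The sign is that of $\square V[a,b]$, and the weight is $|\square V[a,b]|/\kappa$. We call $[a,c-1]$ and $[c,b]$ the blocks of this function. The functions having a given interval $[a,b]$ as a block have total weight $1/\kappa$ times the left side of (5.2).

For each $a\le b$, take also the function equal to $e$ on the single block $[a,b]$ and to $0$ elsewhere. By (5.2), we can choose its weight so that the total weight of the block $[a,b]$ becomes exactly $\square U[a,b]$.

Put $y_n=(\lambda_i^{1/p}\zeta_i(n))_i$. By (5.1), $\|y_n\|^p=U[n,n]=1$. The functional $(\lambda_i^{1-1/p}J\zeta_i(n))_i$ on $\ell^p(X)$ has norm one and takes the value one at $y_n$. Since $E$ is smooth, it is the restriction of $Jy_n$. Hence, for all $m,n$,
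$$\langle y_m,Jy_n\rangle=\sum_i\lambda_i\langle\zeta_i(m),J\zeta_i(n)\rangle.$$
Let $n<m$. By (2.2), $\langle\zeta_i(n),J\zeta_i(m)\rangle$ is $1$ if $n$ and $m$ lie in the same block of $\zeta_i$, and is $0$ otherwise. So, $\langle y_n,Jy_m\rangle=U[n,m]$ by (5.1).

In $\langle y_m,Jy_n\rangle$ there is the additional term $\square V[a,b]$ for each triple with $a\le n<c\le m\le b$. These terms are absolutely summable, and there are $m-n$ choices of $c$. By (5.1), their sum is $(m-n)V[n,m]$. ∎

In the next lemma, we write both $\langle y_n,Jy_m\rangle$ and $\langle y_m,Jy_n\rangle$ as first differences of a single function $\Phi$. This turns (1.2) into an identity for distinct points of the orbit. It then remains to choose $\Phi$ so that (5.2) holds and the steps are large at a prescribed sparse set $\Lambda$ of times.

**Lemma 5.2.** *There is $\delta\in(0,1/4]$, depending only on $\kappa$, with the following property. Let $0<\gamma\le\delta$ and let $\Lambda\subset\mathbb Z$ be a nonempty set such that*
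$$\sum_{t\in\Lambda}(1+\delta|s-t|)^{-\gamma}\le2,\qquad\forall s\in\mathbb R.\tag{5.3}$$
*Then there are distinct unit vectors $y_n\in E$ $(n\in\mathbb Z)$ such that*
$$\phi(y_m,y_n)+\phi(y_n,y_m)=\phi(y_m,y_{n-1})+\phi(y_n,y_{m-1}),\qquad\forall m\ne n,\tag{5.4}$$
$$\phi(y_n,y_{n-1})\ge2\gamma\delta\,(2+|n-t|)^{-2\gamma},\qquad\forall n\in\mathbb Z,\ t\in\Lambda.\tag{5.5}$$

*Proof.* The symbols $\lesssim$, $\gtrsim$ and $\asymp$ involve only absolute constants. In particular, these do not depend on $\delta$, $\gamma$ or $\Lambda$. We assume throughout that $\delta$ is below a sufficiently small absolute constant.

*Step 1. Definition of $\Phi$.* For real $s$ and real $k\ge-1$, put
$$\rho_t(s,k)=\big(1+\delta^2(s-t)^2+\delta^2k(k-1)\big)^{1/2}\asymp1+\delta|s-t|+\delta|k|,$$
$$G(s,k)=\delta\sum_{t\in\Lambda}\big((s-t)\rho_t(s,k)^{-2\gamma}+t\rho_t(0,0)^{-2\gamma}\big).$$
Each term vanishes at the origin, and by (5.3) the differentiated series converge locally uniformly. So, $G$ is smooth. We have $G(s,1)=G(s,0)$ and
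$$h:=\partial_sG=\delta\sum_t\rho_t^{-2\gamma}\Big(1-\frac{2\gamma\delta^2(s-t)^2}{\rho_t^2}\Big),\qquad\partial_kG=-\gamma\delta\sum_t\rho_t^{-2\gamma}\,\frac{\delta^2(s-t)(2k-1)}{\rho_t^2}.\tag{5.6}$$
From (5.3), we obtain
$$\frac\delta2\sum_t\rho_t^{-2\gamma}\le h\le\delta\sum_t\rho_t^{-2\gamma}\lesssim\delta(1+\delta|k|)^{-\gamma}.\tag{5.7}$$
In particular, $h\le1/2$ and $1+kh\ge1/2$. Define
$$L=k+\frac1h,\qquad M=(1+kh)^{-\gamma}=(hL)^{-\gamma},$$
$$\Phi=kM+k\big(1-(1+h)^{-\gamma}\big)-2\gamma G.$$
Then
$$\Phi(s,0)=-2\gamma G(s,0),\qquad\Phi(s,1)=\Phi(s,0)+1.\tag{5.8}$$

*Step 2. Estimates for $h$, $L$ and $M$.* We have $L\asymp|k|+1/h$ and $M\le2$. By (5.7), $1+kh\lesssim1+\delta|k|$, and $1/h\le2\rho_t^{2\gamma}/\delta$ for every $t\in\Lambda$. Hence
$$1/L\le2h\lesssim\delta M,\qquad L\lesssim\rho_t/\delta\quad(t\in\Lambda).\tag{5.9}$$
Write $F=O^*(w)$ if $|\partial^\alpha F|\le K_\alpha wL^{-|\alpha|}$ for every multi-index $\alpha$, including $\alpha=0$, with absolute constants $K_\alpha$.

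A derivative of order $j\ge1$ of the $t$-th term of $h$ in (5.6) is bounded by a constant times $\gamma\delta\rho_t^{-2\gamma}(\delta/\rho_t)^j$. The same is true for $\partial_kG$ with $j\ge0$. So, by (5.7) and (5.9),
$$\nabla h=O^*(\gamma h/L),\qquad\nabla\log h=O^*(\gamma/L),\qquad\partial_kG=O^*(\gamma h).\tag{5.10}$$
In particular, $|\nabla(1/h)|\lesssim\gamma$. Since $\gamma$ is small, the following hold:

(a) $h$, $L$ and $M$ change only by bounded factors when $(s,k)$ moves a bounded distance;

(b) in the directions $(0,1)$ and $(1,1)$, the derivative of $L$ is at least $1/2$ and that of $\log(hL)$ is positive, so that $M$ decreases.

*Step 3. Estimates for $\Phi$.* Regard $\Psi(k,\theta)=k(1+k\theta)^{-\gamma}$ as a function of two independent variables. With $z=k\theta\ge-1/2$, we have
$$\theta\partial_\theta\Psi=-\frac{\gamma z^2}{\theta(1+z)^{1+\gamma}},\qquad\partial_k^2\Psi=-\gamma\theta\,\frac{2+(1-\gamma)z}{(1+z)^{2+\gamma}},\qquad\partial_k^3\Psi=\gamma(1+\gamma)\theta^2\,\frac{3+(1-\gamma)z}{(1+z)^{3+\gamma}}.$$
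Hence, at $\theta=h$,
$$\partial_k^3\Psi\ge\gamma(1-\gamma^2)ML^{-2},\qquad|\partial_k^j(\theta\partial_\theta)^l\Psi|\le K_{j,l}\,\gamma ML^{1-j}\quad\text{if }l\ge1\text{ or }j\ge2.$$
Apply the chain rule to a derivative of order $j\geq1$ of $kM=\Psi(k,h)$. By (5.10), each term in which $h$ is differentiated is bounded by a constant times $\gamma^2ML^{1-j}$. The other two summands of $\Phi$ have gradients $O^*(\gamma h)$, and $h\lesssim\delta M$. Since $\gamma\le\delta$ and $\delta$ is small, we obtain
$$|\partial_k\Phi|\lesssim M,\qquad\partial_s\Phi=O^*(\gamma\delta M),\qquad\partial_k^2\Phi=O^*(\gamma M/L),\tag{5.11}$$
$$\partial_k^2(\partial_k+\partial_s)\Phi\ge\tfrac12\gamma ML^{-2}.\tag{5.12}$$

*Step 4. The functions $U$ and $V$.* For $k\ge0$, put
$$U(s,k)=\Phi(s,k+1)-\Phi(s,k),\qquad Q(s,k)=2\Phi(s,k)-\Phi(s,k+1)-\Phi(s-1,k-1).$$
For $k\ge1$, put $V=Q/k$. We claim that
$$|\partial^\alpha V|\lesssim\gamma\delta ML^{-2}(L^{-1}+k^{-3})\qquad(|\alpha|=2,\ k\ge1).\tag{5.13}$$
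We can write
$$Q=-\big(\Phi(s,k+1)-2\Phi(s,k)+\Phi(s,k-1)\big)+\big(\Phi(s,k-1)-\Phi(s-1,k-1)\big).$$
So, (5.11), (a) and $1/L\lesssim\delta$ give
$$Q=O^*(\gamma\delta M).\tag{5.14}$$
If $kh\ge1$, then $k\ge L/2$, and (5.13) follows from (5.14) by the Leibniz rule.

For $kh<1$, we need a cancellation at $k=0$. With $h_1=h(s-1,-1)$, the definition of $\Phi$ gives
$$Q(s,0)=(1-h_1)^{-\gamma}-(1+h_1)^{-\gamma}-2\gamma\big(G(s,0)-G(s-1,-1)\big).$$
In the next four estimates, $h$ and $L=1/h$ are taken at $(s,0)$ and derivatives are taken in $s$. By Taylor's formula and (5.10),
$$(1-h_1)^{-\gamma}-(1+h_1)^{-\gamma}=2\gamma h_1+O^*(\gamma h^3),\qquad h_1=h+O^*(\gamma h^2),$$
$$G(s,0)-G(s-1,0)=h+O^*(\gamma h^2),\qquad G(s-1,0)-G(s-1,-1)=O^*(\gamma h^2).$$
The last estimate holds because $G(s-1,1)=G(s-1,0)$, so that its left side is minus a second difference in $k$. The terms $2\gamma h$ cancel, and we get
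$$Q(s,0)=O^*(\gamma\delta h^2).\tag{5.15}$$

Now let $k\ge1$ and $kh(s,k)<1$. Since $|\nabla(1/h)|\lesssim\gamma$, the function $h$ varies by a bounded factor on the segment from $(s,0)$ to $(s,k)$. On this segment $L\asymp1/h$ and $M\asymp1$. Write
$$V(s,k)=\frac{Q(s,0)}k+\int_0^1(\partial_kQ)(s,uk)\,du.$$
By (5.15) and $k\le L$, the second derivatives of the first term are $\lesssim\gamma\delta L^{-2}k^{-3}$. By (5.14), those of the second term are $\lesssim\gamma\delta L^{-3}$. This proves (5.13).

*Step 5. Application of Lemma 5.1.* For $F=U$ or $F=V$, put $F[a,b]=F(b,b-a)$. With $k=b-a$, we have
$$\square F[a,b]=\int_0^1\!\!\int_0^1\partial_k(\partial_k+\partial_s)F(b+u,k+u+v)\,du\,dv.$$
Fix $a\le b$, and take $L$ and $M$ at $(b,k)$. From (5.12) and (a), we get
$$\square U[a,b]\gtrsim\gamma ML^{-2}.$$
The intervals $[a,b+j]$ and $[a-j,b]$ correspond to the points $(b+j,k+j)$ and $(b,k+j)$. By (5.13), (a) and (b), the left side of (5.2) is
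$$\lesssim\gamma\delta M\sum_{j\ge1}\big((L+j/2)^{-3}+L^{-2}j^{-3}\big)\lesssim\gamma\delta ML^{-2}.$$
So, (5.2) holds when $\delta$ is a sufficiently small absolute multiple of $\kappa$. We fix such a $\delta$.

By (5.8), $U[n,n]=1$. Fix $n\in\mathbb Z$ and $t\in\Lambda$. If $a\le n\le b$, then $|b-t|\le k+|n-t|$. Since $2\gamma<1$, (5.7) gives $kh\to\infty$, and hence $M\to0$, as $k\to\infty$. As $|U|,|V|\lesssim M$, both functions vanish at infinity.

Lemma 5.1 now gives unit vectors $y_n$ such that, with $k=m-n$,
$$\langle y_n,Jy_m\rangle=\Phi(m,k+1)-\Phi(m,k)\qquad(k\ge0),$$
$$\langle y_m,Jy_n\rangle=\Phi(m,k)-\Phi(m-1,k-1)\qquad(k\ge1).$$
They are distinct, because $U[n,m]\le1-\square U[n,n]<1$ for $n<m$ by (5.1).

For $k\ge1$, both $\langle y_m,Jy_n\rangle+\langle y_n,Jy_m\rangle$ and $\langle y_m,Jy_{n-1}\rangle+\langle y_n,Jy_{m-1}\rangle$ are equal to $\Phi(m,k+1)-\Phi(m-1,k-1)$. This proves (5.4). Finally, by (5.8),
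$$\phi(y_n,y_{n-1})=2\big(1-\Phi(n,1)+\Phi(n-1,0)\big)=4\gamma\int_{n-1}^nh(s,0)\,ds.$$
On this interval $\rho_t(s,0)\le2+|n-t|$. So, (5.5) follows from (5.7). ∎

To place these orbits in a convex domain, we use an auxiliary extension lemma. For mappings satisfying (1.1), extensions were obtained by Bauschke, Wang and Yao [1]. The proof below adapts the convex duality argument of Simons and Zălinescu [11].

**Lemma 5.3.** *Every nonspreading mapping $T$ of a nonempty set $C\subset E$ into $E$ has a nonspreading extension to $E$.*

*Proof.* Call two triples $(z,w,\lambda)$ and $(z',w',\lambda')$ in $E\times E^*\times\mathbb R$ compatible if
$$\langle z,w'\rangle+\langle z',w\rangle\le\lambda+\lambda'.$$
Expanding (1.2), we see that $T$ is nonspreading if and only if any two of the triples
$$\big(Tx,\ Jx-JTx,\ \tfrac12(\|x\|^2-\|Tx\|^2)\big),\qquad x\in C,$$
equal or not, are compatible. By Zorn's lemma, these triples lie in a maximal set $\mathcal M$ with this property. The compatibility inequality is affine in each triple, so $\mathcal M$ is convex. Further, $\langle z,w\rangle\le\lambda$ on $\mathcal M$.

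Fix $x\in E\setminus C$ and consider the continuous concave function
$$q(z,w)=\langle z,Jx\rangle-\tfrac12\|z\|^2-\tfrac12\|Jx-w\|^2.$$
We have $q(z,w)\le\langle z,w\rangle$, with equality only if $w=Jx-Jz$. So, $\mathcal M$ does not meet the open convex set $\{\lambda<q(z,w)\}$. Since $q$ is finite everywhere, a separating hyperplane is not vertical. By reflexivity, there is $(z_0,w_0,\lambda_0)$ such that the function $\ell(z,w)=\langle z,w_0\rangle+\langle z_0,w\rangle-\lambda_0$ satisfies
$$q\le\ell\ \text{ on }E\times E^*,\qquad\ell(z,w)\le\lambda\ \text{ on }\mathcal M.$$
The first inequality gives
$$\lambda_0\le\inf_{z,w}\big(\langle z,w_0\rangle+\langle z_0,w\rangle-q(z,w)\big)=q(z_0,w_0)\le\langle z_0,w_0\rangle.$$
By the second inequality and maximality, $(z_0,w_0,\langle z_0,w_0\rangle)\in\mathcal M$. Applying the second inequality to this triple, we get $\langle z_0,w_0\rangle\le\lambda_0$. Hence $q(z_0,w_0)=\langle z_0,w_0\rangle$, and so $w_0=Jx-Jz_0$.

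Since $\phi(z_0,x)\ge0$, we have $\langle z_0,w_0\rangle\le\frac12(\|x\|^2-\|z_0\|^2)$. Increasing the last coordinate preserves compatibility. So, if we put $Tx=z_0$, the triple of $x$ belongs to $\mathcal M$. Doing this for every $x\in E\setminus C$ gives the extension. ∎

## 6. Failure of Asymptotic Regularity

We can now answer the question of Section 1.

**Theorem 6.1.** *Let $E$ be a smooth, strictly convex and reflexive Banach space. Suppose that $E$ contains $\ell^p(X)$ isometrically, where $1<p<\infty$ and $X$ is a Banach space with $\dim X\ge3$ which is not a Hilbert space. Let $B$ be the closed unit ball of $E$. Then there is $c>0$ such that the following hold:*

(1) *There are a nonspreading mapping $T:B\to B$ and a point $x$, whose orbit consists of unit vectors, such that $\phi(T^nx,T^{n-1}x)\ge c$ for infinitely many $n$. In particular, $T$ is not asymptotically regular;*

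(2) *for every $N\ge1$, there are a nonspreading mapping $T:B\to B$ and $x\in B$ such that*
$$\phi(T^nx,T^{n-1}x)\ge\frac c{\log(N+2)},\qquad n=1,\dots,N.$$

*Proof.* The space $X$ is smooth, so Theorem 2.4 gives $e,f$ satisfying (2.2). Let $\delta$ be as in Lemma 5.2 and put $c=\delta^2$.

Given a sequence $\{y_n\}$ from that lemma, define $Ty_n=y_{n+1}$ and $T0=0$. By (5.4) and $\|y_n\|=1$, this mapping is nonspreading. Extend it to $E$ by Lemma 5.3. Taking $y=0$ in (1.2), we get $\|Tz\|\le\|z\|$ for all $z\in E$. So, $T$ maps $B$ into itself. We put $x=y_0$, and it remains to choose $\gamma$ and $\Lambda$.

(1) Let $\gamma=\delta$ and $\Lambda=\{t_1,t_2,\dots\}$, where the positive integers $t_j$ satisfy
$$t_{j+1}\ge2t_j,\qquad(1+\delta t_j/4)^{-\gamma}\le2^{-j}.$$
For each $s$, at most one index $j$ satisfies $|s-t_j|<t_j/4$. Hence (5.3) holds. By (5.5), $\phi(y_n,y_{n-1})\ge\delta^2$ for all $n\in\Lambda$. By (2.1), $\|y_n-y_{n-1}\|\ge\delta^2/2$ for these $n$.

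(2) Let $\Lambda=\{0\}$ and $\gamma=\delta/\log(N+2)$. For $1\le n\le N$, (5.5) gives
$$\phi(y_n,y_{n-1})\ge2\gamma\delta\exp(-2\delta)\ge\frac{\delta^2}{\log(N+2)}.$$
This completes the proof. ∎

Taking $X=\ell^p$, we see that Theorem 6.1 applies to $\ell^p$ and $L^p[0,1]$ for $1<p<\infty$, $p\ne2$. These are UMD spaces. So, Theorems 3.3 and 6.1 determine the worst case.

**Theorem 6.2.** *Let $E=\ell^p$ or $E=L^p[0,1]$, where $1<p<\infty$ and $p\ne2$, and let $B$ be the closed unit ball of $E$. Then there are $c_p,K_p>0$ such that, for all $N\ge2$,*
$$\frac{c_p}{\log N}\le\sup_{T,x}\min_{1\le n\le N}\phi(T^nx,T^{n-1}x)\le\sup_{T,x}\frac1N\sum_{n=1}^N\phi(T^nx,T^{n-1}x)\le\frac{K_p}{\log N},$$
*where the suprema are taken over all nonspreading mappings $T:B\to B$ and all $x\in B$.*

Finally, we characterize Hilbert spaces among the spaces $\ell^p(X)$.

**Theorem 6.3.** *Let $X\ne\{0\}$ be a smooth, strictly convex and reflexive Banach space, let $1<p<\infty$, and let $B$ be the closed unit ball of $E=\ell^p(X)$. Then the following are equivalent:*

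(1) *Every nonspreading mapping of $B$ into itself is asymptotically regular;*

(2) *every generalized nonexpansive type mapping of $B$ into itself is asymptotically regular;*

(3) *$p=2$ and $X$ is a Hilbert space.*

*Proof.* Suppose that (3) fails. Then $E$ is an infinite dimensional, smooth, strictly convex and reflexive space which is not a Hilbert space. It is isometric to $\ell^p(E)$. So, (1) fails by Theorem 6.1.

The same argument applies to $E^*=\ell^{p/(p-1)}(X^*)$. Let $T$ be the mapping given by Theorem 6.1 (1) in $E^*$. By Theorem 2.3, $J^{-1}TJ:B\to B$ is of generalized nonexpansive type. By (2.1) applied in $E^*$, it is not asymptotically regular. So, (2) fails.

Suppose that (3) holds. Then the two classes coincide, and the conclusion is contained in [12]. We recall the reason. For an orbit $\{x_n\}$, the numbers $D(m,n)=\|x_m-x_n\|^2\le4$ satisfy
$$D(n,n)=0,\qquad D(m,n)\le\tfrac12\big(D(m,n-1)+D(m-1,n)\big)\quad(m,n\ge1).$$
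Iterate this inequality $n$ times from $(n+1,n)$, stopping on the diagonal. It follows that $D(n+1,n)$ is at most four times the probability that a simple random walk starting at $1$ avoids $0$ for $n$ steps. This probability tends to zero. ∎

## References

1. H. H. Bauschke, X. Wang and L. Yao, General resolvents for monotone operators: characterization and extension, arXiv:0810.3905.
2. E. Berkson, T. A. Gillespie and P. S. Muhly, Abstract spectral decompositions guaranteed by the Hilbert transform, *Proc. London Math. Soc.* (3), **53** (1986), 489-517.
3. G. Birkhoff, The mean ergodic theorem, *Duke Math. J.*, **5** (1939), 19-20.
4. P. Enflo, Banach spaces which can be given an equivalent uniformly convex norm, *Israel J. Math.*, **13** (1972), 281-288.
5. R. C. James, Inner products in normed linear spaces, *Bull. Amer. Math. Soc.*, **53** (1947), 559-564.
6. S. Kamimura and W. Takahashi, Strong convergence of a proximal-type algorithm in a Banach space, *SIAM J. Optim.*, **13** (2002), 938-945.
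7. F. Kohsaka, Fixed points of metrically nonspreading mappings in Hadamard spaces, arXiv:1811.12698.
8. F. Kohsaka and W. Takahashi, Existence and approximation of fixed points of firmly nonexpansive-type mappings in Banach spaces, *SIAM J. Optim.*, **19** (2008), 824-835.
9. F. Kohsaka and W. Takahashi, Fixed point theorems for a class of nonlinear mappings related to maximal monotone operators in Banach spaces, *Arch. Math.*, **91** (2008), 166-177.
10. G. G. Lorentz, A contribution to the theory of divergent sequences, *Acta Math.*, **80** (1948), 167-190.
11. S. Simons and C. Zălinescu, A new proof for Rockafellar's characterization of maximal monotone operators, *Proc. Amer. Math. Soc.*, **132** (2004), 2969-2972.
12. T. Suzuki, Fixed point theorems for a new nonlinear mapping similar to a nonspreading mapping, *Fixed Point Theory Appl.*, **2014** (2014), Article 47.
13. W. Takahashi, *Nonlinear Functional Analysis*, Yokohama Publishers, Yokohama, 2000.
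14. W. Takahashi and J.-C. Yao, Nonlinear operators of monotone type and convergence theorems with equilibrium problems in Banach spaces, *Taiwanese J. Math.*, **15** (2011), 787-818.
15. H. K. Xu, Inequalities in Banach spaces with applications, *Nonlinear Anal.*, **16** (1991), 1127-1138.
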